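# Lloyd's Algorithm on Persistence Landscapes Can Inflate the Risk Exponentially in K, and No Faster

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Kim [2026] cluster persistence diagrams by running Lloyd's algorithm on their landscapes, assigning in a supremum norm and updating by averaging. We ask how much worse than its own initialization the result can be. In every normed space, $T$ iterations with $K$ centroids multiply the k-means risk by at most $2^{O(\min\{K,T\})}$, whatever the sample size. In every infinite-dimensional normed space that is not an inner product space, exponential growth does occur, along a convergent run that k-means++ seeding selects with constant probability. For $L^p$ norms averaged over $J$ landscape layers, the risk is therefore monotone when $(J,p)=(1,2)$ and can grow exponentially in all other cases. For the supremum norm we give an explicit example on which the landscape map has no distortion.

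## 1 INTRODUCTION

Persistence landscapes [Bubenik, 2015] turn persistence diagrams into functions, which can be averaged. Lee and Kim [2026] use this to cluster diagrams with Lloyd's algorithm [Lloyd, 1982]. They bound the resulting bottleneck risk in terms of a geometric distortion, a sampling error, a snapping error and an optimization error. The last of these enters their bounds as a hypothesis.

In a Hilbert space, optimization error is controlled by seeding. The k-means++ rule has expected risk within a factor $8(\ln K+2)$ of the optimum [Arthur and Vassilvitskii, 2007], and Lloyd's iterations can only improve it. Algorithm 1 of Lee and Kim, however, measures distance by an average of supremum norms, for which the mean need not be the best center of a cluster. How much of a good initialization can the iterations destroy?

It is folklore that one averaging step can raise a non-Euclidean objective. Under regularity conditions, the losses always minimized by the mean are exactly the Bregman divergences [Banerjee et al., 2005a,b]. The triangle inequality limits the increase to a factor of four per step. Neither fact says whether increases can accumulate. Existing worst-case analyses address other failures: very long runs [Arthur and Vassilvitskii, 2006, Vattani, 2011], or runs that never leave their initial partition [Lederman et al., 2026]. The risk is nonincreasing in those examples. We know of no earlier bound for general norms that is uniform in time, and no earlier example of unbounded inflation.

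We determine the order of growth. The inflation is at most exponential in $K$, however long the algorithm runs. In infinite dimensions, any departure from an inner product, however small, makes it exponential. This includes the average of the $L^2$ norms of two landscape layers.

Our upper bound starts from the separation condition of Ostrovsky et al. [2013], which compares the best risks with $k$ and $k-1$ centers. Our lower bound chains weighted gadgets, as Vattani [2011] does for running time. Its gadgets come from two classical results on normed spaces, the Garkavi–Klee theorem and Dvoretzky's theorem.

## 2 PRELIMINARIES

**Persistence Landscapes.** A persistence diagram $D$ is a finite multiset of points $(a,b)$ with $a<b$. Its $j$-th landscape $\lambda_j(t)$ is the $j$-th largest of the values $\max\{0,\min\{t-a,b-t\}\}$, or zero if there are fewer than $j$. Following Lee and Kim [2026], we write $\Lambda(D)=(\lambda_1,\dots,\lambda_J)$ and

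$$\|\lambda\|_p=\frac1J\sum_{j=1}^J\|\lambda_j\|_p,\qquad 1\le p\le\infty. \tag{1}$$

The bottleneck distance $d_B$ satisfies $\|\Lambda(D)-\Lambda(D')\|_\infty\le d_B(D,D')$ [Bubenik, 2015].

**Chebyshev Centers.** All spaces are real. A Chebyshev center of a finite set is a point that minimizes the largest distance to the points of the set. The Garkavi–Klee theorem states that a three-dimensional normed space is Euclidean if every three-point set has a Chebyshev center in its convex hull [Klee, 1960, Garkavi, 1964].

**Almost Euclidean Subspaces.** Fix $k\in\mathbb N$ and $\delta>0$. Every infinite-dimensional normed space has a $k$-dimensional subspace carrying a Euclidean norm with $|f|\le\|f\|\le(1+\delta)|f|$ [Dvoretzky, 1961]. Moreover, for $N$ large in terms of $k$ and $\delta$, every 1-Lipschitz function on the unit sphere of $\mathbb R^N$ varies by at most $\delta$ on the unit sphere of some $k$-dimensional subspace [Milman, 1971].

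## 3 SETUP AND NOTATIONS

**Risk.** Let $x_1,\dots,x_n$ be a sample in a normed space, with repetitions allowed. For centroids $M=(\mu_1,\dots,\mu_K)$, set

$$\widehat R(M)=\frac1n\sum_{i=1}^n\min_{k}\|x_i-\mu_k\|^2,\qquad e(M)=\widehat R(M)^{1/2}.$$

**Runs.** Step $t$ assigns each sample point to a nearest centroid of $M_{t-1}$. The means of the resulting clusters form $M_t$. A centroid that receives no point stays where it is. A run is *proper* if no cluster is ever empty, and it *settles within $t$ steps* if the partition of step $t$ is repeated at all later steps. Our lower bounds use proper runs, so they do not depend on the treatment of empty clusters.

**Snapping.** Replacing the mean of each nonempty cluster of step $t$ by a nearest member of that cluster gives $C_t^{\rm snap}$. For landscapes with $p=\infty$, this is the output of Algorithm 1 of Lee and Kim.

**Seeding.** The k-means++ rule draws the first centroid uniformly from the sample. It draws each further centroid with probability proportional to the squared distance from those already chosen.

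**Weighted Samples.** In constructions we use finitely many *atoms* with positive masses. The *cost* is the sum of mass times squared distance to the nearest centroid. Rational masses correspond to repetitions, and ratios of costs are then ratios of risks.

## 4 THEORETICAL PROPERTIES

Section 4.1 bounds the inflation in every normed space. Section 4.2 builds a device that doubles it using a bounded number of extra centroids. Section 4.3 iterates this device, and Section 4.4 returns to persistence landscapes. All proofs are in Appendix A.

### 4.1 A UNIVERSAL UPPER BOUND

Let $o_k$ be the least value of $e$ over $k$-element subfamilies of the initial centroids $M_0$, and let $o_0=\infty$. Let $e^+(M)$ be the root mean square distance from a sample point to the mean of its cluster, in a partition induced by $M$.

**Lemma 4.1** (A gap stops the growth)**.** *If $4e(M)+5o_k\le o_{k-1}$, then $e^+(M)\le18\,o_k$.*

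There are only $K$ numbers $o_k$, so a wide gap must occur within $K$ scales of $o_K$. The run cannot cross that gap.

**Theorem 4.2** (Inflation is at most exponential)**.** *In every normed space, every run satisfies, for all $T\ge1$,*

$$\max\{\widehat R(M_T),\widehat R(C_T^{\rm snap})\}\le\min\{4^{T+1},77^{2K}\}\,\widehat R(M_0).$$

No separation assumption is made, and the run need not converge.

### 4.2 DOUBLING THE INFLATION

We first pass to a space with many interchangeable directions. Let $H$ be the space of finitely supported sequences, with Euclidean norm $|\cdot|$. The next lemma is a routine consequence of the theorems of Dvoretzky and Milman.

**Lemma 4.3** (Model space)**.** *Let $E$ be a finite-dimensional subspace of an infinite-dimensional normed space $V$. There is a norm on $W=E\oplus H$, extending those of $E$ and $H$, such that:*

1. *$\|y+f\|=N(y,|f|)$ for a norm $N$ on $E\oplus\mathbb R$. This quantity is nondecreasing in $|f|$ and is at least $|f|$.*
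2. *Every finite-dimensional $W_0\subset W$ admits linear maps $T_k:W_0\to V$ with $\|T_kz\|\to\|z\|$ for all $z\in W_0$.*

For the rest of this subsection, $E$ is three-dimensional and not Euclidean.

**Lemma 4.4** (Repelling triple)**.** *There are unit vectors $x_i=y_i+\varepsilon_if_i\in W$, $i=1,2,3$, with $y_i\in E$, $\varepsilon_i>0$ and $f_i\in H$ orthonormal, and weights $w_i>0$ summing to one, with the following properties. The norm has a Fréchet derivative $x_i^*$ at $x_i$, and for $m=\sum_iw_ix_i$,*

$$x_i^*(m)<0,\qquad x_i^*(x_j)<1\quad(j\ne i).$$

When these three atoms join a centroid near the origin, averaging moves it farther from each of them. They then leave for another centroid, and they can do so any number of times. Replacing the $f_i$ by other orthonormal vectors gives an isometric copy of the triple.

Put $r=\frac12\min_i\varepsilon_i$. A configuration is *primed* if it consists of a copy of the triple, with masses $w_i$, and a nonempty *payload* of distinct atoms of norm at most $r$. One initial centroid sits on each payload atom, and there are no others. The initial cost is thus at most $4$, however heavy the payload is.

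A run is *clean* if it settles, every atom always has a unique nearest centroid, and any centroid that becomes empty stays empty and distinct from all other centroids from then on.

**Lemma 4.5** (Doubling)**.** *There are constants $C,Q>1$ and $c_1>0$, depending only on $W$ and the triple, with the following property. Take a primed configuration with $K$ centroids whose run is clean and settles within $K$ steps. One can add atoms and centroids, and then multiply lengths by $1/Q$ and masses by $2Q^2$, so that:*

1. *The result is primed and has $K'\le K+C$ centroids. Its run is clean and settles within $K'$ steps.*
2. *After an initial phase, the old atoms and centroids replay the old run, and no added atom joins them.*
3. *Before rescaling, the added atoms have norm greater than $3$, as do the added centroids throughout the replay. Each atom new to the payload has mass at least $c_1$ and distance at least $c_1$ from all other atoms.*

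The rescaling doubles the cost of the old atoms. In the construction, the old triple is first immobilized by placing a centroid on each of its atoms. A much lighter triple then removes the centroids of many tiny atoms, one at a time. The accumulated pull of these tiny atoms frees all three atoms of the old triple in the same step.

**Lemma 4.6** (Avoiding empty clusters)**.** *Take a clean run in any normed space. For each centroid that becomes empty, add an atom at its resting place, with masses $\eta,\eta^2,\dots$ in the order in which the centroids become empty. Move all atoms and initial centroids by at most $\eta$. For small $\eta$ and any tie-breaking rule, the new run is proper, assigns the original atoms as before, and settles within the same number of steps. Its centroids converge to the original ones as $\eta\to0$.*

### 4.3 EXPONENTIAL INFLATION

**Theorem 4.7** (Exponential inflation without an inner product)**.** *Let $V$ be an infinite-dimensional normed space whose norm does not come from an inner product. There are $c>0$ and $\beta>1$ such that, for every $K$, some sample in $V$ and some set $M_0$ of $K$ sample points satisfy the following.*

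1. *Under any tie-breaking rule, the run from $M_0$ is proper and settles within $K$ steps.*
2. $\min\{\widehat R(M_K),\widehat R(C_K^{\rm snap})\}\ge c\,\beta^K\,\widehat R(M_0)>0$.
3. *The k-means++ rule returns $M_0$ with probability at least $c$.*

For $T<K$, we can take the example with $T$ centroids and add $K-T$ distant singleton clusters. Together with Theorem 4.2, this shows that the worst-case value of $\widehat R(M_T)/\widehat R(M_0)$ is $2^{\Theta(\min\{K,T\})}$ as $\min\{K,T\}\to\infty$. In an inner product space it is $1$.

Since $\widehat R(M_0)$ is at least the optimal risk, k-means++ followed by Lloyd's algorithm has expected approximation ratio at least $c^2\beta^K$ on these samples.

### 4.4 BACK TO PERSISTENCE LANDSCAPES

Valid landscapes do not form a linear space, but they approximate enough configurations to carry the construction.

**Corollary 4.8** (Dichotomy for landscapes)**.** *Equip landscapes with the norm (1). If $(J,p)=(1,2)$, then $\widehat R(M_t)$ is nonincreasing. For every other pair $(J,p)$, the conclusions of Theorem 4.7 hold for samples of landscapes of persistence diagrams in $[0,3]^2$.*

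## 5 AN EXPLICIT EXAMPLE

The base $\beta$ in Theorem 4.7 may be very close to one. For $p=\infty$, a direct construction gives explicit constants.

Let $a_k=\frac12(3/4)^k$. On the set $X=\{s_1,\dots,s_4,z_1,\dots,z_K,y_1,\dots,y_K\}$, define the distances between distinct points by

$$d(s_i,s_j)=2,\quad d(s_i,z_k)=1+\delta k,\quad d(z_j,z_k)=a_j+\delta k\ \ (j<k),\quad d(y_k,z_k)=3-\delta.$$

All other distances involving a point $y_k$ equal $3$. Choose distinct multiples $t_u$ of $8$, for $u\in X$. Let the diagram $D_x$ contain $J$ copies of each point

$$\big(t_u-4+d(x,u),\ t_u+4-d(x,u)\big),\qquad u\in X.$$

The sample has $N$ copies of each $D_{s_i}$, $2^{k+1}N$ copies of $D_{z_k}$, and one copy of $D_{y_k}$.

**Theorem 5.1** (Inflation without distortion)**.** *Let $K\ge2$, $J\ge1$ and $p=\infty$. Take $\delta>0$ small and then $N$ large. On this sample, $\Lambda$ is an isometry for $d_B$. The run from $M_0=(\Lambda(D_{z_k}))_{k\le K}$ is proper, settles within $K$ steps, and satisfies*

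$$\min\{\widehat R(M_K),\widehat R(C_K^{\rm snap})\}\ge\tfrac1{10}(9/8)^{K-1}\,\widehat R(M_0).$$

The initial and snapped centroids come from sample diagrams, so the bottleneck risk is inflated by at least the same factor. For the empirical distribution, Assumption 2 of Lee and Kim holds with $\alpha=1$, and their structural offset vanishes.

## 6 CONCLUSION

In an infinite-dimensional normed space, Lloyd's algorithm either never increases the k-means risk or has worst-case inflation $2^{\Theta(K)}$. The supremum norm on landscapes is of the second kind. This is consistent with the guarantees of Lee and Kim [2026], but it shows that good seeding does not make their optimization error small. Keeping the best iterate restores the guarantee of the initialization. So does working throughout in the norm $(\sum_j\|\lambda_j\|_2^2)^{1/2}$.

Our examples are worst cases. They have very unequal multiplicities, and their dimension grows with $K$. We have not determined the best base of the exponential, or the growth rate in a fixed finite dimension.

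# Appendix

## A PROOFS

*Proof of Lemma 4.1.* If a cluster $S$ has mean $\bar x$, then $\|\bar x-c\|$ is at most the average of $\|x-c\|$ over $S$, for any $c$. Minkowski's inequality therefore gives

$$\sum_{x\in S}\|x-\bar x\|^2\le4\sum_{x\in S}\|x-c\|^2. \tag{2}$$

Let $c_1,\dots,c_k$ attain $o_k$. Group the sample points by their nearest $c_i$, and let $a(x)$ be the distance to it. Let $p_i$ be the proportion of points in group $i$, let $\rho_i=\operatorname{dist}(c_i,M)$, and let $d_{ij}=\|c_i-c_j\|$.

For $x$ in group $i$ we have $\rho_i\le a(x)+\operatorname{dist}(x,M)$, so $\sqrt{p_i}\,\rho_i\le o_k+e(M)$. Deleting $c_i$ and sending its group to $c_j$ shows that $o_{k-1}\le o_k+\sqrt{p_i}\,d_{ij}$. By the hypothesis, $\rho_i\le d_{ij}/4$ whenever $p_i>0$ and $j\ne i$.

For $\mu\in M$, let $c(\mu)$ be a nearest point among $c_1,\dots,c_k$. Suppose $x$ lies in group $i$ and is assigned to $\mu$, with $c(\mu)=c_j$ and $j\ne i$. Then

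$$d_{ij}\le2\|\mu-c_i\|\le2\big(2a(x)+\rho_i\big)\le4a(x)+d_{ij}/2.$$

Hence $d_{ij}\le8a(x)$ and $\|x-c(\mu)\|\le9a(x)$. The last bound also holds when $j=i$. Apply (2) to the cluster of each $\mu$, with $c=c(\mu)$. □

*Proof of Theorem 4.2.* We have $e(M_{t+1})\le e^+(M_t)$. Snapping at most doubles the distance from a point to the center of its cluster, so $e(C_{t+1}^{\rm snap})\le2e^+(M_t)$. By (2), $e^+(M)\le2e(M)$. This gives the bound $4^{T+1}$ and covers the case $e(M_0)=0$.

Otherwise, consider the $K$ disjoint intervals $(B,77B]$ with $B=77^se(M_0)$ and $0\le s<K$. One of them contains none of $o_1,\dots,o_{K-1}$. For this $B$, let $k$ be the least index with $o_k\le B$, which exists because $o_K=e(M_0)$. Then $o_{k-1}>77B$.

If $e(M)\le18B$, then $4e(M)+5o_k\le77B$, and Lemma 4.1 gives $e^+(M)\le18B$. By induction, $e^+(M_t)\le18B$ for all $t$. Finally, $36B\le77^Ke(M_0)$. □

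*Proof of Lemma 4.3.* Apply Dvoretzky's theorem in a sufficiently large dimension. Then apply Milman's theorem successively to the functions $f\mapsto\frac12\|y+f\|$, with $y$ in a fine finite net of the ball of radius $k$ in $E$. This gives a $k$-dimensional $F_k\subset V$ with a Euclidean norm satisfying $|f|\le\|f\|\le(1+1/k)|f|$, and such that

$$\big|\,\|y+f\|-\|y+f'\|\,\big|\le1/k\qquad\text{for }y\in E,\ \|y\|\le k,\ |f|=|f'|=1.$$

Choose $e_k\in F_k$ with $|e_k|=1$. The seminorms $(y,s)\mapsto\|y+se_k\|$ are bounded by $\|y\|+2|s|$. Along a subsequence they converge to a seminorm $N$, which is even in $s$.

For a finite-dimensional $H_0\subset H$, let $T_k$ be the inclusion on $E$ and a linear Euclidean isometry from $H_0$ into $F_k$. By homogeneity, $\|T_k(y+f)\|\to N(y,|f|)$ along the subsequence. So this formula defines a seminorm on $W$ that extends both norms and satisfies $\|y+f\|=\|y-f\|$. By convexity it is nondecreasing in $|f|$ and at least $\max\{\|y\|,|f|\}$. In particular, it is a norm. □

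*Proof of Lemma 4.4.* By the Garkavi–Klee theorem, some $u_1,u_2,u_3\in E$ have no Chebyshev center in their convex hull. Translate so that $0$ is a Chebyshev center, and let $\rho=\max_i\|u_i\|$. Each edge $[u_i,u_j]$ is covered by the closed balls of radius $\rho$ about its endpoints. If the three balls covered the triangle, the Knaster–Kuratowski–Mazurkiewicz lemma would give a common point in it, which would be a Chebyshev center. So some $\mu=\sum_iw_iu_i$ satisfies $\|u_i-\mu\|>\rho\ge\|u_i\|$ for all $i$. By continuity we may take all $w_i>0$.

The convex functions $t\mapsto\|u_i-t\mu\|$ are then strictly increasing on some interval $[t_0,1]$. Fix $t\in(t_0,1)$ and put $x_i=u_i-t\mu$. Their weighted mean is $m=(1-t)\mu$, so for some $s>0$,

$$\|x_i+sm\|<\|x_i\|,\qquad i=1,2,3.$$

These inequalities survive small perturbations of the $x_i$ in $W$, with $m$ recomputed. Since $N$ is differentiable almost everywhere, we can perturb to $x_i=y_i+\varepsilon_if_i$, where $\varepsilon_i>0$ and $N$ is differentiable at $(y_i,\varepsilon_i)$. By the chain rule, the norm of $W$ is Fréchet differentiable at $x_i$. Convexity gives $x_i^*(m)<0$. Normalizing the $x_i$, and replacing the weights by ones proportional to $w_i\|x_i\|$, only rescales $m$.

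If $x_1^*(x_2)=1$, then $x_1^*=x_2^*$ by differentiability. Now $x_1^*(m)<0$ gives $w_1+w_2<w_3$, while $x_3^*(m)<0$ gives $w_3<w_1+w_2$. This is impossible, and the other pairs are symmetric. □

*Proof of Lemma 4.5.* Let $x_i$ and $f_i$ refer to the given configuration. Choose orthonormal vectors $f'_1,f'_2,f'_3$ and $e_{ik}$ ($i\le3$, $k\ge0$), all orthogonal to the $H$-components of its atoms. Let $x'_j$ be the copy of the triple built on the $f'_j$, with mean $m'$ and derivatives $\sigma_j$. The function $t\mapsto\|x'_j+tf\|$ is even when $f\perp f'_j$, so $\sigma_j$ vanishes on every $f_i$ and $e_{ik}$.

Put $\kappa_j=-\sigma_j(m')>0$, $\kappa=\min_j\kappa_j$ and $v_i=x'_i+(2/\kappa)m'$. By Lemma 4.4,

$$\sigma_j(v_i)<\sigma_j(v_j)\le-1\qquad(i\ne j). \tag{3}$$

Fix $A>0$ so large that, for all $j$,

$$A\kappa_j+\sigma_j(v_j)>2+\tfrac23(A+1)\kappa_j. \tag{4}$$

Next choose $L$ large, then $Q$ large, and finally $b\in(0,L^{-2}]$ small. None of these choices will depend on the payload. We write $O(1)$ for numbers and vectors bounded in terms of the triple and $A$ alone.

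Add the following atoms.

| Atom | Mass |
|---|---|
| $Qx'_j$ | $w_j/(2Q^2)$ |
| $g_i=x_i+Lf_i$ | $1$ |
| $z_{ik}=3L(f_i+e_{ik})-s_{ik}m'$, for $1\le k\le n_i$ | $b$ |
| $z_{i0}=3L(f_i+e_{i0})-Am'+v_i$ | $40b$ |

The numbers $s_{ik}\in[A,A+1]$ are chosen for all $k\ge1$, distinct and decreasing in $k$. The counts $n_i$ are fixed in Step 1. Place a new centroid on each $x_i$, $g_i$ and $z_{ik}$. Call those starting on $x_i$ and $g_i$ by the names $\xi_i$ and $\gamma_i$. Every atom other than the $Qx'_j$ has norm less than $5L$.

**Step 1: the counts.** Let $\gamma_i(k)$ be the weighted mean of $g_i,z_{i1},\dots,z_{ik}$, and let $\theta=kb/(1+kb)$. Its component along $e_{i1},\dots,e_{ik}$ has norm $3Lb\sqrt k/(1+kb)\le\frac32L\sqrt b\le\frac32$. Hence

$$\gamma_i(k)=(1+2\theta)Lf_i+O(1),\qquad\|\gamma_i(k)-g_i\|=2\theta L+O(1). \tag{5}$$

The last quantity exceeds $L$ at $k=\lfloor2/b\rfloor$. Let $n_i+1$ be the first $k$ at which it is at least $L$, so that $n_ib<2$.

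Put $u=\gamma_i(n_i)-g_i$. One more atom moves the mean by at most $b(\sqrt{13}L+O(1))\le4bL$, so $L-4bL\le\|u\|<L$. By (5), $u=Lf_i+O(1)$ and $n_ib=1+O(1/L)$.

Adding $z_{i0}$ instead changes $u$ to $u'=u+\theta'(z_{i0}-\gamma_i(n_i))$, where $10b\le\theta'\le40b$. Here $z_{i0}-\gamma_i(n_i)=3Le_{i0}+u+O(1)$, and only the first term involves $e_{i0}$. Dropping that term cannot increase the norm of $u'$, so

$$\|u'\|\ge\|u\|+\theta'(\|u\|-O(1))\ge L-4bL+5bL>L. \tag{6}$$

The new mean is $2Lf_i+O(1)$. The mean of $z_{i0},\dots,z_{in_i}$ without $g_i$ is $3Lf_i+O(1)$.

**Step 2: the preferences of $z_{ik}$ and $g_i$.** Call a centroid *remote* if it is within distance $1$ of $Qm'$ or of some $Qx'_j$. It then has norm at least $\kappa Q-1$. Consider a state in which:

- the old centroids and the $\xi_i$ are at their initial positions;
- each $\gamma_i$ equals $(1+2\theta_i)Lf_i+O(1)$ for some $\theta_i\in[0,\frac23]$;
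- each centroid that started on an atom $z_{ik}$ is still there or is remote.

Suppose the centroid of $z_{ik}$ is remote. Then $z_{ik}$ is within $\sqrt{13}L+O(1)$ of $\gamma_i$, and at least $\sqrt{18}L-O(1)$ from every other centroid. So it chooses $\gamma_i$.

The atom $g_i$ is at distance exactly $L$ from $\xi_i$. Comparing $f_i$-coordinates, it is at least $L+\varepsilon_i-r>L$ from the old centroids and from the other $\xi_j$. Every remaining centroid except $\gamma_i$ is at least $\sqrt2L-O(1)$ away. So $g_i$ chooses $\gamma_i$ if $\|\gamma_i-g_i\|<L$, and chooses $\xi_i$ if $\|\gamma_i-g_i\|>L$.

**Step 3: the preferences of $Qx'_j$.** Suppose in addition that each $\gamma_i$ equals $\gamma_i(k)$ for some $k\le n_i$, and that the centroids on the $z_{i0}$ have not moved. By Fréchet differentiability,

$$\|Qx'_j-z\|=Q-\sigma_j(z)+o(1)\qquad(Q\to\infty), \tag{7}$$

uniformly for $\|z\|\le5L$. In particular, the error does not depend on $b$.

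For $k\ge1$ we have $\sigma_j(z_{ik})\ge A\kappa_j$, whereas $\sigma_j(z_{i0})=A\kappa_j+\sigma_j(v_i)$. On the unit ball and at each $\gamma_i$, the value of $\sigma_j$ is at most $1+\frac23(A+1)\kappa_j$. A centroid within distance $1$ of $Qm'$ is at least $(1+\kappa)Q-1>Q+5L$ from $Qx'_j$. By (3) and (4), $Qx'_j$ therefore chooses a centroid still sitting on some $z_{ik}$ with $k\ge1$, if there is one. Otherwise it chooses the centroid on $z_{j0}$.

For $k\ge1$, the distance from $Qx'_j$ to $z_{ik}$ is exactly $\phi_j(s_{ik})$, where

$$\phi_j(s)=\|Qx'_j+sm'-\sqrt{18}\,Le_{10}\|.$$

This function is convex, and (7) gives $\phi_j(A+2)<\phi_j(A+1)$. It is thus strictly decreasing on $[A,A+1]$. So all three atoms choose the same centroid, the one with the largest remaining $s_{ik}$.

**Step 4: the run.** Let $\nu=n_1+n_2+n_3$. Steps 2 and 3 determine the run by induction.

In each of the first $\nu$ steps, the new triple joins the next atom $z_{ik}$ with $k\ge1$. Since $b$ is small, that centroid moves to within distance $1$ of $Qm'$. In the following step $z_{ik}$ joins $\gamma_i$, the triple moves on, and the centroid is left empty. The resting places are distinct because the $z_{ik}$ are distinct.

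In step $\nu+1$, each $Qx'_j$ joins $z_{j0}$ and pulls that centroid to within distance $1$ of itself. It keeps this centroid forever.

In step $\nu+2$, each $z_{i0}$ joins $\gamma_i$. Up to and including this step, $g_i$ stays with $\gamma_i$, by the choice of $n_i$.

In step $\nu+3$, by (6), all three atoms $g_i$ move to their centroids $\xi_i$. The update gives

$$\xi_i=x_i+\frac{L}{1+w_i}f_i,\qquad\gamma_i=3Lf_i+O(1).$$

The old centroids have not yet moved, and every added centroid now has norm greater than $3$. The old run takes place in the unit ball, so from step $\nu+4$ on the old atoms ignore the added centroids.

The added atoms no longer change clusters. Indeed, $z_{ik}$ is $3L+O(1)$ from $\gamma_i$ and at least $\sqrt{13}L-O(1)$ from all other centroids. Likewise, $g_i$ is within $L/2$ of $\xi_i$ and at least $L-O(1)$ from all others, and $\xi_i$ moves onto $g_i$ once $x_i$ leaves. Hence the old run is replayed exactly.

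All comparisons above are strict, and no centroid ever reaches the resting place of another. So the run is clean. We added $\nu+9\le C:=6/b+9$ centroids and $\nu+3$ steps. The bounds in part 3 follow from the table, together with $r\le\frac12$ and the distinctness of the $x_i$. After rescaling, the new triple is $x'_j$ with masses $w_j$, and all other atoms have norm at most $5L/Q\le r$. The configuration is therefore primed. □

*Proof of Lemma 4.6.* Suppose the original run settles within $t_0$ steps. We use induction on $t\le t_0+1$. Assume that the centroids before step $t$ converge to the original ones as $\eta\to0$. By strictness, the original atoms are assigned as before when $\eta$ is small. The mean of any cluster containing an original atom then converges.

Now take a centroid that is empty at step $t$ of the original run. It is distinct from the other centroids, so it receives its own added atom. The same is true of all centroids that are empty at that step. Any further added atom that it receives therefore belongs to a centroid that becomes empty later, and is lighter by a factor of at least $1/\eta$. So the cluster is nonempty, and its mean converges to the resting place.

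At steps $t_0$ and $t_0+1$ every added atom is with its own centroid. The two partitions agree and involve no ties, so the run has settled. □

*Proof of Theorem 4.7.* The parallelogram law fails in $V$, so $V$ contains a three-dimensional non-Euclidean subspace $E$. We first work in $W$.

Start with the primed configuration whose payload is one atom of mass $1$ at the origin. Its run settles in one step, with centroid $m/2$. Since $\|x_i-m/2\|\ge1-x_i^*(m)/2>1$, its final cost exceeds $1$. Apply Lemma 4.5 a total of $\ell=\lfloor(K-1)/C\rfloor$ times. The result has at most $K$ centroids, initial cost at most $4$, and final cost at least $2^\ell$.

The four original atoms form one final cluster, and snapping selects only one of them. In the original units, all other atoms and all resting places have norm greater than $3$. So the snapped cost is at least a constant times $2^\ell$, also after the additions of Lemma 4.6.

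Now consider k-means++. Its first choice is a payload atom with probability at least $\frac12$. After that, the triple has total sampling weight at most $4$. An unchosen payload atom that has been rescaled $j$ times since entering the payload has weight at least $c_22^j$, where $c_2=\min\{1,c_1^3\}$. At most $C+1$ atoms share each value of $j$. So while $h$ payload atoms remain unchosen, their total weight is at least $c_22^{h/(C+1)}$. The whole payload is chosen first with probability at least

$$\frac12\prod_{h\ge1}\Big(1+4c_2^{-1}2^{-h/(C+1)}\Big)^{-1}>0,$$

which does not depend on $\ell$.

To reach exactly $K$ centroids, add atoms of small mass $\tau$, each with its own centroid, at distance at least $1/\tau$ from all other atoms. They do not affect the run. As $\tau\to0$, k-means++ selects them immediately after its first choice, with probability tending to one.

Cleanliness consists of finitely many strict inequalities between norms of linear combinations of atoms. The cost bounds and the seeding probability depend continuously on these norms and on the masses. We may therefore make the masses rational and transfer the configuration to $V$ by Lemma 4.3, changing the constants by an arbitrarily small amount. Lemma 4.6 with a small rational $\eta$ then makes the run proper, with the same proviso. Take $\beta=2^{1/C}$. □

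*Proof of Corollary 4.8.* For $(J,p)=(1,2)$, the mean minimizes the sum of squared distances, so neither half of a step increases the risk.

Otherwise, let $V$ be the space of $J$-tuples $(g,g+h,\dots,g+h)$, where $g$ and $h$ are Lipschitz functions vanishing outside $[0,1]$ and $[2,3]$, respectively. This space is infinite-dimensional. If $p\ne2$, two disjointly supported choices of $g$ span a copy of $\ell_p^2$. If $p=2$ and $J\ge2$, then $V$ contains a plane with norm proportional to $|s|+(J-1)\sqrt{s^2+t^2}$, which is not differentiable at $(0,1)$. In both cases, Theorem 4.7 applies to $V$.

Let $G\ge0$ be 1-Lipschitz and compactly supported. Take the points $(t-G(t),t+G(t))$, for $t$ in a grid of mesh $\delta$ with $G(t)>0$, and repeat each $J$ times. The first $J$ landscapes of this diagram coincide and lie between $\max\{0,G-2\delta\}$ and $G$.

Let $\tau_1,\tau_2$ be the tent functions of $(0,1)$ and $(2,3)$, and let $g,h$ have Lipschitz constants at most $\frac12$. Apply the preceding paragraph to $G=\tau_1/2+g+\tau_2/2+h$, and add one copy of the point $(2,3)$. The resulting landscapes approximate, in the norm (1),

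$$\Big(\tfrac{\tau_1}2+\tau_2,\ \tfrac{\tau_1+\tau_2}2,\ \dots,\ \tfrac{\tau_1+\tau_2}2\Big)+(g,g+h,\dots,g+h).$$

Thus every finite subset of $V$, after scaling and translation, lies in the closure of the landscapes of diagrams in $[0,3]^2$. These operations preserve runs, risk ratios and seeding probabilities. Lemma 4.6 allows every atom to be moved slightly, so all atoms can be taken to be valid landscapes. □

*Proof of Theorem 5.1.* At $\delta=0$, all triangle inequalities among distinct points are strict, except $d(s_i,s_j)\le d(s_i,z_k)+d(z_k,s_j)$. That one persists for $\delta>0$. So $d$ is a metric for small $\delta$, and we also require $\delta K<2^{-K-2}$.

The map $x\mapsto D_x$ is a Kuratowski-type embedding, as used for diagrams by Bubenik and Wagner [2020]. Matching points with the same midpoint gives $d_B(D_x,D_{x'})\le d(x,x')$. At $t_x$, each of the $J$ layers of $\Lambda(D_x)-\Lambda(D_{x'})$ equals $d(x,x')$. With stability, this proves the isometry.

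The same evaluation, together with the triangle inequality, shows that for every cluster $S$,

$$\Big\|\Lambda(D_x)-\frac1{|S|}\sum_{x'\in S}\Lambda(D_{x'})\Big\|_\infty=\frac1{|S|}\sum_{x'\in S}d(x,x').$$

So each point joins the cluster at the least average distance. This is close to the preference rule of Ahmadi et al. [2022], who exclude the point itself from the average.

Let $S_t=\{s_1,\dots,s_4,z_1,\dots,z_t\}$, which has total multiplicity $2^{t+2}N$. We claim that at step $t\le K$, cluster $t$ is $S_t\cup\{y_t\}$, cluster $k<t$ is $\{y_k\}$, and cluster $k>t$ is $\{z_k,y_k\}$. This is clear for $t=1$. Assume it for $t$, and let $o(1)$ refer to $N\to\infty$.

Put $a(s_i)=1$ and $a(z_k)=a_k$. For $x\in S_t$, consider the sum of $d(x,x')-a(x)$ over $x'\in S_t$, with multiplicities. It is at least $2N$ when $x=s_i$. When $x=z_k$, it is at least

$$N\Big(4+\sum_{j<k}2^{j+1}a_j-2^{k+2}a_k\Big)=N\Big(4+\big(2(3/2)^k-3\big)-2(3/2)^k\Big)=N.$$

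So the distance from $x$ to its own centroid lies between $a(x)+2^{-t-2}-o(1)$ and $2+o(1)$. Its distance to centroid $k>t$ is $a(x)+\delta k+o(1)$. Its distance to centroid $k<t$ is at least $3-\delta$. Hence all of $S_t$ moves to cluster $t+1$ if $t<K$, and stays if $t=K$.

Each $z_k$ with $k>t$ is within $o(1)$ of its own centroid and stays. Each $y_k$ with $k<t$ coincides with its centroid. Each $y_k$ with $k\ge t$ is at distance less than $3$ from its own centroid and exactly $3$ from the others. This proves the claim, and shows that the run is proper and settles within $K$ steps.

The initial cost is $4N(1+\delta)^2+K(3-\delta)^2\le5N$. At the end, $z_K$ is at distance at least $a_K$ from every centroid, so it contributes at least $2^{K+1}Na_K^2=\frac N2(9/8)^K$.

The snapped centroids are $y_1,\dots,y_{K-1}$ and one further point. One of $z_{K-1}$ and $z_K$ is therefore at distance at least $a_{K-1}$ from all of them. It contributes at least $2^KNa_{K-1}^2=\frac N2(9/8)^{K-1}$. Dividing by $5N$ gives the result. □
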